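\documentclass[11pt,a4paper]{article}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\def\simiid{\stackrel{\text{iid}}{\sim}}
\def\CER{\mathrm{CER}}
\def\GCER{\mathrm{GCER}}

\title{A short uniqueness proof for empirical Bayes inference\\ on multiple network data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BCN26} determined exactly when the marginal likelihood of their semi-conjugate centered Erd\H{o}s--R\'enyi model has a unique maximizer. We give a simpler proof: on the log-odds scale, the score divided by a hyperbolic tangent is monotone, and the criterion says that its two limits have opposite signs. The argument also covers a class of informative priors.
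\end{abstract}

\section{Introduction}\label{sec:intro}

Several networks recorded on a common set of nodes can be viewed as noisy copies of one central graph. The centered Erd\H{o}s--R\'enyi (CER) distribution of \citet{Lun21} formalizes this view by flipping the state of each pair of nodes independently with probability $\alpha$. Related error models have been used to recover a graph from replicates \citep{Le18} and to estimate its subgraph densities \citep{Cha22}. \citet{BCN26}, hereafter BCN, computed expected subgraph counts under the CER distribution, found a conjugate prior for the central graph, and proposed an empirical Bayes (EB) estimator of $\alpha$. None of their statements is labeled a theorem. We take as the main one their Proposition~10, a necessary and sufficient condition for the EB estimator to exist and be unique.

Their proof, the only one we know of, substitutes $\rho=(1-2\alpha)^2$ and expands the likelihood in the polynomials $\sum_k\binom{d}{2k}\rho^k$. It then lists all the roots of these polynomials, $-\tan^2\{(2r-1)\pi/(2d)\}$, leaving the verification to the reader. The resulting factorization is used to show that the second derivative of the log-likelihood is negative.

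This note proves the same result, Proposition~\ref{prop:main} below, without polynomials, roots or factorization. Their place is taken by the inequality $\sinh(dz)>d\sinh z$, for $d>1$ and $z>0$. The proof is in Appendix~\ref{app:main} and can be read on its own. Its closest precedent concerns symmetric Gaussian mixtures, where \citet[Lemma~3]{WZ19} use the monotonicity of $\mathbb E[Y\tanh(\theta Y)]/\theta$. We adapt that device to binary data by dividing by $\tanh\theta$ in place of $\theta$. Since the inequality does not need $d$ to be an integer, we also obtain an extension to some informative priors. For completeness, we include brief derivations of the subgraph-count and conjugacy formulas of BCN.

\section{Distributions and their properties}\label{sec:tools}

Fix $N\geq2$ nodes. The index $e$ always runs over the $M=\binom N2$ unordered pairs of nodes. A weighted graph $W$ is an array of numbers $A_W[e]\in[0,1]$, and a graph is a weighted graph with entries in $\{0,1\}$. We put $x_e(W)=2A_W[e]-1$, so that $x_e(G)=\pm1$ for a graph $G$. To each $\alpha\in(0,1/2)$ we associate
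\begin{equation}\label{eq:theta}
\theta=\frac12\log\frac{1-\alpha}{\alpha},
\qquad\text{so that}\qquad
\alpha=\frac{\exp(-\theta)}{2\cosh\theta},
\quad
1-\alpha=\frac{\exp(\theta)}{2\cosh\theta}.
\end{equation}
This is a decreasing bijection from $(0,1/2)$ onto $(0,\infty)$. It is the usual parametrization of symmetric binary noise in statistical mechanics \citep[e.g.,][]{NW99}.

\subsection{The CER distribution}

\begin{definition}[\citealp{Lun21}]
Given a graph $C$ and $\alpha\in(0,1/2)$, we write $\tilde G\sim\CER(C,\alpha)$ if $\tilde G$ is obtained by flipping each entry of $A_C$ independently with probability $\alpha$.
\end{definition}

\noindent Write $|G|$, $P^{(2)}(G)$ and $T(G)$ for the numbers of edges, two-edge paths (not necessarily induced) and triangles of $G$.

\begin{proposition}[BCN, Proposition~2]\label{prop:counts}
If $\tilde G\sim\CER(C,\alpha)$ and $t=1-2\alpha$, then
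\begin{align*}
\mathbb E[T(\tilde G)]&=\alpha^3\binom N3+\alpha^2t\,(N-2)|C|+\alpha t^2P^{(2)}(C)+t^3\,T(C),\\
\mathbb E[P^{(2)}(\tilde G)]&=3\alpha^2\binom N3+2\alpha t\,(N-2)|C|+t^2P^{(2)}(C).
\end{align*}
\end{proposition}

\noindent The expressions printed in BCN follow on substituting $P^{(2)}(C)=\frac12\sum_i|C|_i^2-|C|$, where $|C|_i$ is the degree of node $i$.

\subsection{The generalized CER distribution}

\begin{definition}[BCN]
Given a weighted graph $W$ and $\alpha\in(0,1/2)$, we write $\tilde G\sim\GCER(W,\alpha)$ if the $A_{\tilde G}[e]$ are independent Bernoulli variables with success odds $\{(1-\alpha)/\alpha\}^{x_e(W)}$.
\end{definition}

\noindent For $m>0$, let $\tau_m(\alpha)=\alpha^m/\{\alpha^m+(1-\alpha)^m\}$. Replacing $\alpha$ by $\tau_m(\alpha)$ replaces $\theta$ by $m\theta$, and the odds become $\exp\{2m\theta x_e(W)\}$. Hence $\GCER(W,\tau_m(\alpha))$ gives a graph $G$ the probability
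\begin{equation}\label{eq:pmf}
\prod_e\frac{\exp\{m\theta\,x_e(W)\,x_e(G)\}}{2\cosh\{m\theta\,x_e(W)\}}.
\end{equation}
Taking $m=1$ and $W=C$ a graph gives $\CER(C,\alpha)$.

\section{Bayesian model and empirical Bayes estimation}\label{sec:model}

For observed graphs $G^{(1:n)}=(G_1,\ldots,G_n)$, the model of BCN is
\begin{equation}\label{eq:model}
G_\ell\mid C,\alpha\simiid\CER(C,\alpha),
\qquad
C\mid\alpha\sim\GCER(W,\tau_{n_0}(\alpha)),
\qquad
\alpha\sim\mathrm{TBeta}(1/2,a,b).
\end{equation}
Here $n_0,a,b>0$, and the last distribution has density proportional to $\alpha^{a-1}(1-\alpha)^{b-1}$ on $(0,1/2)$. The \emph{semi-conjugate} specification has $A_W[e]=1/2$ for every $e$, which makes $C$ uniform a priori. Let $L(\alpha)$ be the probability of $G^{(1:n)}$ given $\alpha$, with $C$ summed out. The EB estimator is the maximizer of $L$. Set
\[
s_e=\sum_{\ell=1}^nA_{G_\ell}[e],
\qquad
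y_e=\sum_{\ell=1}^nx_e(G_\ell)=2s_e-n,
\qquad
w_e=n_0\,x_e(W).
\]

\begin{proposition}[BCN, Propositions~6 and~7 and equation~(8)]\label{prop:conj}
Model \eqref{eq:model} has the following properties.

\noindent\textup{(a)} $C\mid G^{(1:n)},\alpha\sim\GCER(W',\tau_{n_0+n}(\alpha))$, with $A_{W'}[e]=(n_0A_W[e]+s_e)/(n_0+n)$.

\noindent\textup{(b)} The marginal likelihood is
\begin{equation}\label{eq:L}
L(\alpha)=(2\cosh\theta)^{-nM}\prod_e\frac{\cosh\{(y_e+w_e)\theta\}}{\cosh(w_e\theta)}.
\end{equation}

\noindent\textup{(c)} In the semi-conjugate case, $\alpha\mid G^{(1:n)},C\sim\mathrm{TBeta}(1/2,a+\Delta,b+nM-\Delta)$, where $\Delta$ is the number of $(\ell,e)$ with $A_{G_\ell}[e]\neq A_C[e]$.
\end{proposition}

\noindent We now state the main result.

\begin{proposition}[BCN, Proposition~10]\label{prop:main}
Consider the semi-conjugate specification with $n\geq2$, and put
\[
d_e=|2s_e-n|,
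\qquad
K=\sum_e\min\{s_e,n-s_e\},
\qquad
D=\sum_e\binom{d_e}{2}.
\]
Then $L$ has a unique maximizer in $(0,1/2)$ if and only if $0<K<D$. In every other case $L$ is strictly monotone, and so has no maximizer.
\end{proposition}

\noindent With an informative prior, the exponents in the likelihood need not be integers, and BCN make no uniqueness claim. Our proof still applies when $n$ is even and the prior weighs no more than one observation.

\begin{proposition}\label{prop:ext}
Let $n$ be even, $0<n_0\leq1$ and $W$ arbitrary, and put $u_e=|y_e+w_e|$ and $v_e=|w_e|$. Then $L$ has a unique maximizer in $(0,1/2)$ if and only if
\[
\sum_e(u_e-v_e)<nM<\sum_e(u_e^2-v_e^2).
\]
\end{proposition}

\begin{thebibliography}{}

\bibitem[Barile et~al.(2026)]{BCN26}
Barile, F., S.~Capozio, and B.~Nipoti (2026).
Efficient Bayesian inference for multiple network data.
arXiv:2610.01532.

\bibitem[Chang et~al.(2022)]{Cha22}
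Chang, J., E.~D. Kolaczyk, and Q.~Yao (2022).
Estimation of subgraph densities in noisy networks.
\emph{Journal of the American Statistical Association} 117, 361--374. arXiv:1803.02488.

\bibitem[Le et~al.(2018)]{Le18}
Le, C.~M., K.~Levin, and E.~Levina (2018).
Estimating a network from multiple noisy realizations.
\emph{Electronic Journal of Statistics} 12, 4697--4740. arXiv:1710.04765.

\bibitem[Lunag\'omez et~al.(2021)]{Lun21}
Lunag\'omez, S., S.~C. Olhede, and P.~J. Wolfe (2021).
Modeling network populations via graph distances.
\emph{Journal of the American Statistical Association} 116, 2023--2040.

\bibitem[Nishimori and Wong(1999)]{NW99}
Nishimori, H. and K.~Y.~M. Wong (1999).
Statistical mechanics of image restoration and error-correcting codes.
\emph{Physical Review E} 60, 132--144.

\bibitem[Wu and Zhou(2019)]{WZ19}
Wu, Y. and H.~H. Zhou (2019).
Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations.
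arXiv:1908.10935.

\end{thebibliography}

\clearpage
\begin{center}
{\huge\bf Appendices}
\end{center}

Appendix~\ref{app:cer} treats the subgraph counts, and Appendix~\ref{app:bayes} the results of Section~\ref{sec:model}. No proof relies on a cited result.

\appendix

\section{CER distribution: proof of the count formulas}\label{app:cer}

The affine identity below is used by \citet{Cha22} and, in an equivalent form, by BCN. Applying it to the whole graph avoids the node-by-node counts of BCN.

\begin{proof}[Proof of Proposition~\ref{prop:counts}]
Identify graphs with their edge sets. Since $\mathbb E[A_{\tilde G}[e]]=\alpha+tA_C[e]$, independence gives, for every graph $H$,
\[
\Pr(H\subseteq\tilde G)=\prod_{e\in H}(\alpha+tA_C[e])=\sum_{F\subseteq H\cap C}\alpha^{|H|-|F|}\,t^{|F|}.
\]
Sum over the triangles $H$ of the complete graph and group the terms by $F\subseteq C$. The empty set, an edge, a two-edge path and a triangle lie in $\binom N3$, $N-2$, $1$ and $1$ triangles, respectively. This gives the first formula. The empty set, an edge and a two-edge path lie in $3\binom N3$, $2(N-2)$ and $1$ two-edge paths, which gives the second in the same way.
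\end{proof}

\section{Bayesian model: proofs}\label{app:bayes}

\subsection{Full conditionals and marginal likelihood}

This is the calculation of BCN, written in the parameter $\theta$.

\begin{proof}[Proof of Proposition~\ref{prop:conj}]
Multiplying $n+1$ instances of \eqref{eq:pmf} gives
\[
p(G^{(1:n)},C\mid\alpha)=(2\cosh\theta)^{-nM}\prod_e\frac{\exp\{(y_e+w_e)\,\theta\,x_e(C)\}}{2\cosh(w_e\theta)}.
\]
Since $y_e+w_e=(n_0+n)\,x_e(W')$, comparison with \eqref{eq:pmf} proves (a). Summing over the signs $x_e(C)=\pm1$ proves (b). In the semi-conjugate case the display equals $2^{-M}\alpha^{\Delta}(1-\alpha)^{nM-\Delta}$, and multiplying by the prior density of $\alpha$ proves (c).
\end{proof}

\subsection{Existence and uniqueness of the maximizer}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The entries of $A_C$ are independent fair coins, so by \eqref{eq:theta}
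\[
L=\prod_e\frac{\alpha^{s_e}(1-\alpha)^{n-s_e}+\alpha^{n-s_e}(1-\alpha)^{s_e}}{2}
=\prod_e\frac{\cosh(d_e\theta)}{(2\cosh\theta)^n}.
\]
Therefore $\mathrm d\log L/\mathrm d\theta=h(\theta)\tanh\theta$, which has the sign of
\[
h(\theta)=\sum_ed_e\,\frac{\tanh(d_e\theta)}{\tanh\theta}-nM.
\]
If $D=0$, then every $d_e\leq1$, so $h\leq M-nM<0$ and $L$ is strictly monotone.

Suppose $D>0$, so that some $d_e>1$. Summands with $d_e\in\{0,1\}$ are constant. The others decrease strictly: for $d>1$ and $z>0$ the power series of $\sinh$ gives $\sinh(dz)>d\sinh z$, whence
\begin{equation}\label{eq:key}
\frac{\mathrm d}{\mathrm d\theta}\log\frac{\tanh(d\theta)}{\tanh\theta}
=\frac{2d}{\sinh(2d\theta)}-\frac{2}{\sinh(2\theta)}<0.
\end{equation}
As $d_e=n-2\min\{s_e,n-s_e\}$, the continuous function $h$ thus decreases strictly from
\[
h(0^+)=\sum_ed_e^2-nM=2(D-K)
\qquad\text{to}\qquad
h(\infty)=\sum_ed_e-nM=-2K.
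\]
If $0<K<D$, then $h$ has exactly one zero, where it passes from positive to negative, and this is the unique maximizer of $L$. Otherwise $h$ never vanishes, and $L$ is strictly monotone.
\end{proof}

\begin{remark}
The final comparison of endpoint signs also ends the proof of BCN; the simplification lies in how monotonicity is reached. Their argument shows along the way that $\log L$ is concave in $(1-2\alpha)^2$. That property is not part of the proposition, and we neither use nor prove it.
\end{remark}

\subsection{Informative priors}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
By \eqref{eq:L}, $\mathrm d\log L/\mathrm d\theta=h(\theta)\tanh\theta$, where now
\[
h(\theta)=\sum_e\left\{u_e\frac{\tanh(u_e\theta)}{\tanh\theta}-v_e\frac{\tanh(v_e\theta)}{\tanh\theta}\right\}-nM.
\]
The stated condition reads $h(\infty)<0<h(0^+)$. A summand with $y_e=0$ vanishes. For any other summand $|y_e|\geq2$, because $n$ is even, and $v_e\leq n_0\leq1$, so $u_e\geq1$. Inequality \eqref{eq:key} holds for all real $d>1$, and the same power series shows that it is reversed for $0<d<1$. Hence each summand, and therefore $h$, is constant or strictly decreasing.

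If $h$ is constant, the condition fails, and $L$ is constant or strictly monotone, so it has no unique maximizer. If $h$ is strictly decreasing, the sign argument of Appendix~\ref{app:main} completes the proof.
\end{proof}

\end{document}
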